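# Trivial or reversed: the limits of convex rectification in bipartite top ranking

Claude

*Autonomous unpublished manuscript*

**Abstract** Under label noise, surrogates to the fraction of positives at the top (PTop) can be minimised by a constant scorer. Convex rectifications have been designed to prevent this. We show that, for linear scorers with Euclidean regularisation, they must risk something worse. We construct a finite list of linearly separable problems, corrupted by arbitrarily small class-dependent noise. On almost all of them, any convex risk returns either the constant scorer or an *almost completely reversed ranking*, at every regularisation strength. The risk may be pointwise, pairwise or listwise. It need only depend symmetrically on the labelled scores, and not prefer the inverted labels to a constant. We also determine what prior knowledge removes the obstacle. For problems with a known margin, one convex risk can handle a set of positive noise-rate pairs if and only if that set is totally ordered.

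**Keywords** Bipartite ranking, positives at the top, convex surrogates, label noise

## 1 Rectifying top ranking risks

In bipartite top ranking, one learns a scorer from binary labels with the aim of filling the head of the ranked list with positives. A popular approach minimises a convex surrogate to the PTop (Agarwal, 2011; Li et al, 2014). Menon (2019) showed that this approach is fragile. When no label is deterministic, the constant scorer is optimal, even if the class-probability is an increasing function of a linear score.

Menon proposed a convex rectification, the RectTop, whose Bayes-optimal scorers are non-trivial, and suggested exploring others. Adam et al (2020) found the same degeneracy in several related methods, and gave another convex objective that can avoid it. How good can such a rectification be? In particular, can it be guaranteed to do no worse than the constant scorer it replaces?

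Convex losses are known to be sensitive to noise. Long and Servedio (2010) showed that symmetric noise can drive the linear minimiser of any convex potential to chance accuracy. There are related results for asymmetric proper losses (Mansour et al, 2023), the unhinged loss (Long and Servedio, 2022), and harsher noise (Ben-David et al, 2012; Diakonikolas et al, 2019). These concern sums of per-example losses, whereas top ranking risks couple examples through maxima, pairs and order statistics. Rudin and Wang (2018) showed that particular ranking surrogates can prefer a reversed list. None of this excludes a well-designed listwise risk.

In this paper, we answer the question for linear scorers and all convex risks meeting two mild conditions (§2). Our contributions are as follows.

**C1**: we construct one list of slightly noisy problems on almost all of which any such risk is trivial or reversed (Proposition 1). On this list, the PTop's constant scorer is essentially optimal among convex risks, while the RectTop has AUC near zero (Corollary 1).

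**C2**: we show that, given a margin, one convex risk can tolerate a set of positive noise-rate pairs exactly when the set is totally ordered (Propositions 2, 3). Without knowledge of the rates, the number of risks that must be tried grows polynomially in the inverse margin (Corollary 3).

All proofs are in Appendix A.

## 2 Background and notation

**Problems and noise.** A *problem* consists of a marginal $M$ on $\mathbb R^d$, a clean labelling $y^*\colon\mathbb R^d\to\{\pm1\}$, and rates $\rho=(\rho_+,\rho_-)$. Clean positives are flipped with probability $\rho_+$, and clean negatives with probability $\rho_-$. We write $\eta$ for the class-probability of the observed label, and $P,Q$ for its class-conditionals. The learner sees $N$ iid noisy examples.

A problem is *$\gamma$-regular* if some affine $g$ has $\gamma\le y^*(x)g(x)\le1$ almost surely, each clean class has mass at least $\gamma$, and $\rho_\pm\le\frac12-\gamma$.

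We measure AUC against the *clean* labels, counting ties as one half. The fraction of clean positives ranked above all clean negatives is at most the AUC.

**Admissible risks.** A *risk* assigns a value $R(s;y)\in[-\infty,+\infty]$ to scores $s\in\mathbb R^N$ and observed labels $y\in\{\pm1\}^N$. We minimise over an unregularised bias in advance, so adding a constant to all scores leaves $R$ unchanged. We call $R$ *admissible* if:

- **(A1)** it is convex in $s$, or merely quasi-convex;
- **(A2)** it is unchanged by reordering the examples;
- **(A3)** $R(s;y)\ge R(0;y)$ whenever all positives share one score and all negatives share a higher one.

No continuity is assumed, and the risks for different $N$ may be unrelated. Condition (A3) holds whenever raising the score of a positive cannot increase the risk.

For a convex, non-increasing $\phi\colon\mathbb R\to\mathbb R_+$, two admissible examples are

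$$R_{\rm ptop}=\frac1{n_+}\sum_{y_i=1}\phi\Big(s_i-\max_{y_j=-1}s_j\Big),$$

$$R_{\rm rtop}=\inf_{b}\Big\{\frac1{n_+}\sum_{y_i=1}\phi(s_i+b)+\frac1{n_-}\sum_{y_j=-1}\phi(-s_j-b)\ :\ \max_{y_j=-1}s_j+b\le0\Big\},$$

where $n_\pm$ count the two labels. Others include convex pairwise AUC surrogates, the $p$-norm push (Rudin, 2009), and logistic regression.

**Solutions.** Given a sample, write $R(w)$ for the risk of the scorer $x\mapsto\langle w,x\rangle$. We call $w$ a *solution* if

$$\text{no }w'\text{ has both }R(w')\le R(w)\text{ and }\|w'\|_2<\|w\|_2 .$$

Every minimiser of $R(w)+\lambda\|w\|_2^2$ with finite value is a solution, for every $\lambda>0$. So is a minimum-norm minimiser of $R$. A statement about all solutions thus covers any method of tuning $\lambda$, even one that consults clean labels. The *trivial* solution $w=0$ has AUC $\frac12$.

## 3 The risk of reversed solutions

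Our first contribution is to show that a convex risk which avoids trivial solutions must accept reversed ones.

### 3.1 Convex risks are trivial or reversed

**Proposition 1** *Pick any non-empty open $\mathcal N\subseteq(0,\frac12)^2$. There is a constant $C$ such that, for every $\epsilon\in(0,\frac12)$, there is a list of at most $\epsilon^{-C}$ problems with the following properties.*

*(a) Each problem is $\epsilon^C$-regular, is supported on six points of $\mathbb R^3$, and has rates in $\mathcal N$.*

*(b) Pick any admissible risk and any $N\ge\epsilon^{-C}$. Choose a problem uniformly from the list, and draw $N$ examples. With probability at least $1-\epsilon$, every non-zero solution has AUC at most $\epsilon$.*

*(c) Each $\eta$ can be changed by at most $\epsilon$ so that (b) still holds and $\eta(x)=\psi(\langle w^*,x\rangle)$, for some $w^*$ and strictly increasing $\psi\colon\mathbb R\to(0,1)$.*

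The list is chosen before the risk, and $\mathcal N$ may consist of arbitrarily small rates. Part (c) places the result in the model of Menon (2019, Corollary 1), which motivated the RectTop.

**Corollary 1** *In the setting of Proposition 1, let $\phi\colon\mathbb R\to\mathbb R_+$ be convex and non-increasing, with $\phi'(0)<0$.*

*(a) With probability at least $1-\epsilon$, the only PTop solution is trivial, and has AUC $\frac12$.*

*(b) With probability at least $1-2\epsilon$, for every $\lambda>0$, every minimiser of the regularised RectTop risk has AUC at most $\epsilon$.*

*(c) Suppose a learner returns a solution of a fixed admissible risk, and this solution is non-zero with probability $p$. Then its expected AUC is at most $\frac{1-p}2+2\epsilon$.*

### 3.2 The hard problems

Fix $\rho_0\in(0,\frac14]$ and rates $\rho_\pm\in[\rho_0,\frac12-\rho_0]$. Let $z\in(0,1)$, and let $t>0$ be small. The problem $D(\rho,z)$ has six points $a_\pm,b_\pm,c_\pm$, whose subscripts are their clean labels.

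The points $a_\pm$ have mass $t^3$ each, and $b_\pm$ have mass $t$ each. The remaining mass is split between $c_\pm$ so that the clean positives have total mass $(\frac12-\rho_-)/(1-\rho_+-\rho_-)$. This mass lies in $[\rho_0,1-\rho_0]$, and makes the observed label a fair coin.

For $x\in\{a_\pm,b_\pm\}$, let the *spike* $e_x$ be the function equal to $1/(P(x)-Q(x))$ at $x$, and zero elsewhere. Define

$$\begin{aligned}
g&=z\,e_{a_+}+(1-z)\,e_{a_-}, & F_1&=g+\tfrac t2(e_{b_+}+e_{b_-})-t^3y^*,\\
F_2&=\tfrac12(e_{b_+}+e_{b_-})-t\,y^*, & F_3&=\tfrac12(e_{b_+}-e_{b_-}).
\end{aligned}$$

We embed the six points in $\mathbb R^3$ by the features $(F_1/4,\ F_2,\ F_3/t^2)$. The linear scorer

$$F_1-tF_2=g+(t^2-t^3)y^* \tag{1}$$

ranks perfectly. For $r\in[0,1]$, there is also a linear *decoy*

$$h_r=F_2+(2r-1)F_3=r\,e_{b_+}+(1-r)\,e_{b_-}-t\,y^* . \tag{2}$$

A decoy places $c_-$ above $c_+$, and so reverses almost every pair.

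It is convenient to reparametrise the rates by $u=\rho_+/(1-2\rho_+)$ and $v=\rho_-/(1-2\rho_-)$, and to put

$$U_{+1}=1+u,\qquad U_{-1}=u,\qquad V_{+1}=v,\qquad V_{-1}=1+v. \tag{3}$$

These four numbers lie in $[\rho_0,1/\rho_0]$. Given the observed label $y$, a spike at a clean positive has mean $U_y$, and a spike at a clean negative has mean $-V_y$.

The idea of the proof is as follows. Every spike separates the two class means by exactly one, but noisier spikes spread the scores more within each class. At a fixed separation, a symmetric convex risk cannot prefer more spread. Hence, accepting a good scorer on a noisier problem forces the risk to accept a decoy on a cleaner one. With two noise rates, a problem can be noisier at the head and cleaner at the tail, and these obligations conflict.

### 3.3 Discussion of results

Some comments on the scope of Proposition 1 are in order.

First, it does not contradict the Bayes-optimal analysis of Menon (2019), which optimises over all scorers. It concerns linear scorers, as used in that paper's algorithm and experiments. The linear class here does contain a perfect ranker.

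Second, the use of rare, large points to mislead a convex objective about the bulk of the data comes from Long and Servedio (2010). Our additional step is to compare risk values *across different problems*. For this we use majorisation, and a counting argument modelled on the mean-width method of Manselli and Pucci (1991).

Third, the obstacle is not statistical. The noisy AUC is an increasing affine function of the clean AUC (Menon et al, 2015), so maximising it directly needs no knowledge of the rates.

Fourth, the construction is a worst case. It needs outliers and a polynomially small margin, and a reversed solution may still place those few outliers correctly. It makes no prediction about typical datasets.

## 4 The noise that one convex risk can tolerate

Our second contribution is to determine how much must be known about the rates. Call a set of rate pairs a *chain* if it is totally ordered coordinatewise. A set fails to be a chain exactly when two of its members *cross*, i.e. $\rho_+<\rho'_+$ and $\rho_->\rho'_-$.

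### 4.1 Crossing rates

A single crossing already defeats every admissible risk.

**Proposition 2** *Pick crossing $\rho,\rho'\in(0,\frac12)^2$ and $\epsilon>0$. There are $\gamma>0$, $N_0$, and two $\gamma$-regular problems in $\mathbb R^3$, with rates $\rho$ and $\rho'$, for which the following holds. For every admissible risk and $N\ge N_0$, the probabilities on the two problems that some non-zero solution has AUC above $\epsilon$ sum to at most $1+\epsilon$.*

### 4.2 A convex risk for ordered rates

Crossings are the only obstacle. Fix $\gamma,\epsilon\in(0,\frac12)$, and let $\beta=\epsilon\gamma/2$ and $\nu=\beta\gamma^2/8$. For $q=(q_+,q_-)$ with positive entries, write $|s|_q=\max(q_+s,-q_-s)$. Define

$$\Phi_q(s;y)=\frac1N\max_{|I|=\lceil(1-\beta)N\rceil}\sum_{i\in I}|s_i|_q+\nu\max_i|s_i|-\frac1N\sum_{i=1}^Ny_is_i .$$

This combines the noise-corrected piecewise linear losses used for halfspaces (Bylander, 1994; Diakonikolas et al, 2019) with a sum of largest terms (cf. Fan et al, 2017).

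Given a chain $\mathcal N\subseteq[0,\frac12-\gamma]^2$, round each pair $(1-2\rho_+,1-2\rho_-)$ up to multiples of $\nu$. Rounding preserves order, so the distinct results can be listed as $q^1\ge\dots\ge q^m$. Our risk is

$$R_{\rm chain}(s;y)=\min_b\ \max\Big\{0,\ \max_{1\le k\le m}\big[k+(6/\nu)^k\,\Phi_{q^k}(s+b;y)\big]\Big\}. \tag{4}$$

**Proposition 3** *The risk $R_{\rm chain}$ is convex and admissible, and attains its minimum over linear scorers. Pick any $\gamma$-regular problem in $\mathbb R^d$ with rates in the chain $\mathcal N$, and any $N\ge Cd/(\epsilon^3\gamma^6)$, where $C$ is an absolute constant. With probability at least $1-\epsilon$, every linear minimiser has AUC at least $1-\epsilon$.*

Call $\mathcal N$ *tolerable* if, for all $\gamma,\epsilon\in(0,\frac12)$, some admissible risk has the following guarantee. On each $\gamma$-regular problem with rates in $\mathcal N$, and for all large $N$, it has a solution of AUC at least $1-\epsilon$ with probability at least $1-\epsilon$.

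**Corollary 2** *A set $\mathcal N\subseteq(0,\frac12)^2$ is tolerable if and only if it is a chain.*

*Example 1* It is enough to know one of the two rates, or their ratio, or their difference. It is not enough to know that the rates are $1\%$ and $2\%$ without knowing which class has which.

### 4.3 Choosing amongst several risks

In practice, one might validate over several surrogates. Let $m(\gamma)$ be the smallest size of a family of admissible risks with the following guarantee. On each $\gamma$-regular problem, and for all large $N$, with probability at least $\frac34$ some member has a solution of AUC at least $\frac34$.

**Corollary 3** *There are absolute constants $c,C>0$ such that $\gamma^{-c}\le m(\gamma)\le C\gamma^{-3}$ for all small $\gamma$.*

Treating the noise rates as hyperparameters of a corrected loss is an established practice (Natarajan et al, 2013). Corollary 3 shows that a search of growing size is unavoidable: no fixed finite family of convex risks suffices, however their regularisation is tuned.

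## 5 Conclusion and future work

For linear scorers under unknown class-dependent noise, no admissible convex risk improves on the PTop's trivial solution in the worst case. One that always avoids triviality is far worse. Given a margin, a single convex risk suffices precisely when the possible noise rates form a chain.

Several questions remain. The exponents in Corollary 3 do not match. The risk in Equation 4 has very large coefficients, and a well-conditioned version would be of more practical use. Finally, it would be useful to identify conditions on the marginal that rule out reversal for the RectTop.

## A Proofs of results in the main body

### A.1 Comparing score vectors

Let $\hat{\mathbb E}_y$ denote the average over examples with observed label $y$. Define the *gap* and the *profiles* of a labelled score vector $s$ by

$$G(s)=\hat{\mathbb E}_{+1}s-\hat{\mathbb E}_{-1}s,\qquad \Lambda_y(s;p)=\max\big\{\hat{\mathbb E}_y[(s-\hat{\mathbb E}_ys)\chi]:0\le\chi\le1,\ \hat{\mathbb E}_y\chi=p\big\}.$$

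Each profile is concave in $p\in[0,1]$, vanishes at both ends, and has maximum $\frac12\hat{\mathbb E}_y|s-\hat{\mathbb E}_ys|$. It satisfies

$$\tfrac12\min(p,1-p)\,\hat{\mathbb E}_y|s-\hat{\mathbb E}_ys|\ \le\ \Lambda_y(s;p)\ \le\ 2\min(p,1-p)\,\|s\|_\infty . \tag{5}$$

**Lemma 1** *Let $s,s^1,\dots,s^k$ be labelled score vectors with the same $n_+,n_-\ge1$, and let $\theta$ be a probability vector. Suppose $G(s)=\sum_j\theta_jG(s^j)$ and $\Lambda_y(s;p)\le\sum_j\theta_j\Lambda_y(s^j;p)$ for all $y,p$. Then $R(s)\le\max_jR(s^j)$ for every admissible $R$.*

*Proof* Translate each vector to have mean zero on the negatives. List its positives first, and sort each class in decreasing order. These operations do not change the risk. The vector $\bar s=\sum_j\theta_js^j$ is sorted in the same way, and $R(\bar s)\le\max_jR(s^j)$ by (A1).

Within each class, $s$ and $\bar s$ have the same sum, and each partial sum of $s$ is at most that of $\bar s$. By the Hardy–Littlewood–Pólya and Birkhoff theorems (Marshall et al, 2011, Chapter 2), this implies that each class of $s$ is a convex combination of permutations of the same class of $\bar s$. Thus $s$ is a convex combination of label-preserving permutations of $\bar s$. Now (A1) and (A2) give $R(s)\le R(\bar s)$. ∎

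### A.2 Solutions on the hard problems

In this subsection, implicit constants depend only on $\rho_0$, and $t$ is sufficiently small in terms of $\rho_0$.

By Equation 1, the perfect scorer has absolute values between $t^2/2$ and $O(t^{-3})$. Hence $D(\rho,z)$ is $t^6$-regular.

Call a sample *typical* for $D(\rho,z)$ if both labels occur, and its twelve class-conditional frequencies are within a factor $1\pm t^3$ of the corresponding $P(x)$ and $Q(x)$.

We couple samples from different problems by drawing the $N$ fair labels once, and then drawing instances for each problem. Each sample is iid from its own problem, and all share $n_+$ and $n_-$. Every $P(x),Q(x)$ is at least $\rho_0t^3$, so the Chernoff bound makes a sample atypical with probability $O(e^{-\Omega(t^9N)})$. Consequently,

$$\text{for }N\ge t^{-10},\text{ up to }t^{-2}\text{ coupled samples are all typical with probability at least }1-t. \tag{6}$$

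Call a solution *upright* if it is non-zero and scores $c_+$ at least as high as $c_-$. Call its risk value its *level*. Any other non-zero solution has AUC $O(t)$, since $c_\pm$ carry all but an $O(t)$ fraction of their clean classes.

**Lemma 2** *Let $w$ be an upright solution of an admissible risk on a typical sample from $D(\rho,z)$. Let $f$ be its scorer, and $G$ its gap. Then:*

*(i) $G>0$, and for both $y$ and all $p\in[3t^3,1-3t^3]$,*
$$\Lambda_y(f;p)/G\ \ge\ (1-p)\,zU_y+p\,(1-z)V_y-O(t);$$

*(ii) every positive multiple of every decoy $h_r$ has risk strictly greater than $R(w)$.*

*Proof* Write $f=\alpha F_1+\sigma F_2+\tau F_3$, so that $w=(4\alpha,\sigma,t^2\tau)$. Put $\omega=|\alpha|+|\sigma|+|\tau|$. Since $f(c_\pm)=\mp t(\sigma+t^2\alpha)$, uprightness gives

$$\sigma\le-t^2\alpha. \tag{7}$$

Typicality gives

$$G(F_1)=1+O(t),\qquad G(F_2)=1+O(t),\qquad G(F_3)=O(t^3). \tag{8}$$

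*The gap is positive.* As $w$ is a non-zero solution, $R(w)<R(0)$. By Lemma 1, replacing each score by its class mean does not increase the risk. If $G\le0$, then (A3) would give $R(w)\ge R(0)$. So $G>0$.

*The coefficients satisfy $\omega=O(G/t)$.* Let

$$f^\circ=\alpha g+\tfrac12(\sigma+t\alpha+\tau)e_{b_+}+\tfrac12(\sigma+t\alpha-\tau)e_{b_-},$$

so that $|f-f^\circ|\le t\omega$ everywhere. The spikes have disjoint supports and $U_y,V_y\in[\rho_0,1/\rho_0]$, so $\hat{\mathbb E}_y|f^\circ|=\Theta(\omega)$.

Further, $f^\circ$ vanishes on at least half of each observed class. For any constant $m$, this gives $|m|\le2\hat{\mathbb E}_y|f^\circ-m|$, and so $\hat{\mathbb E}_y|f^\circ|\le3\hat{\mathbb E}_y|f^\circ-m|$. It follows that $\hat{\mathbb E}_y|f-\hat{\mathbb E}_yf|=\Omega(\omega)$. By Equation 5,

$$\Lambda_y(f;p)\ge\Omega(\omega)\min(p,1-p).$$

The scorer $f'=G\cdot F_2/G(F_2)$ has gap $G$, and its profiles are at most $O(G/t)\min(p,1-p)$. If $\omega$ exceeded a large constant times $G/t$, Lemma 1 would give $R(f')\le R(f)$. But Equations 7 and 8 imply

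$$G\le(1+O(t))|\alpha|+O(t^3)|\tau|\le\|w\|_2/3 ,$$

and the weight vector of $f'$ has norm at most $2G<\|w\|_2$. This would contradict $w$ being a solution. Hence $\omega=O(G/t)$.

Using Equations 7 and 8 again, $G\le\alpha\,(G(F_1)-t^2G(F_2))+O(t^2G)$. Therefore

$$\alpha\ge(1-O(t))\,G. \tag{9}$$

*Proof of (i).* Let $\delta_\pm\le3t^3$ be the frequencies of $a_\pm$ in class $y$, and let $m=\hat{\mathbb E}_yf=O(G/t)$. Take $\chi=1$ on $a_+$ and $\chi=0$ on $a_-$. Elsewhere, take

$$\chi=p'=\frac{p-\delta_+}{1-\delta_+-\delta_-}\in[0,1].$$

Then $\hat{\mathbb E}_y\chi=p$ and $p'=p+O(t^3)$. We obtain

$$\begin{aligned}
\Lambda_y(f;p)&\ge\hat{\mathbb E}_y[(f-m)(\chi-p')]\\
&=(1-p')\,\delta_+\,(f(a_+)-m)-p'\,\delta_-\,(f(a_-)-m)\\
&\ge\alpha\,[(1-p)zU_y+p(1-z)V_y]-O(t^3\omega).
\end{aligned}$$

The claim follows from Equation 9 and $t^3\omega=O(t^2G)$.

*Proof of (ii).* The decoy $h_r$ has weight vector $(0,1,t^2(2r-1))$. By Equations 7 and 9, its inner product with $w$ is

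$$\sigma+t^4(2r-1)\tau\le-t^2\alpha+O(t^3G)<0.$$

So a small step from $w$ towards any positive multiple of this vector decreases the norm. If that multiple had risk at most $R(w)$, then by (A1) the step would not increase the risk. This contradicts $w$ being a solution. ∎

We now compare different problems. Superscripts indicate the problem in which $U_y,V_y$ are evaluated.

**Lemma 3** *There is a constant $C_1=C_1(\rho_0)$ with the following property. Fix an admissible risk. Take typical samples with the same $n_+,n_-$ from a target $D(\rho,z)$ and sources $D(\rho^j,z_j)$, each with an upright solution. Suppose that, for some probability vector $\theta$, some $r\in[0,1]$, and both $y$,*

$$\sum_j\theta_jz_jU^j_y\ge rU_y+C_1t,\qquad\sum_j\theta_j(1-z_j)V^j_y\ge(1-r)V_y+C_1t. \tag{10}$$

*Then some source solution has strictly higher level than the target solution.*

*Proof* Let $f_j$ be the source scorers, and $G_j>0$ their gaps. On the target sample, $G(h_r)=1+O(t)$; put $h=h_r/G(h_r)$.

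Any feasible $\chi$ satisfies $\hat{\mathbb E}_y[(h-\hat{\mathbb E}_yh)\chi]=\hat{\mathbb E}_y[h(\chi-p)]$, with $-p\le\chi-p\le1-p$. So Equation 2 gives

$$\Lambda_y(h;p)\le(1-p)\,rU_y+p\,(1-r)V_y+O(t).$$

Let $\bar\Lambda_y(p)=\sum_j\theta_j\Lambda_y(f_j;p)/G_j$. For $C_1$ large, Lemma 2(i) and Equation 10 give

$$\bar\Lambda_y(p)\ge\Lambda_y(h;p)+t\qquad\text{for }p\in[3t^3,1-3t^3].$$

Outside this interval, concavity gives $\bar\Lambda_y(p)\ge\min(p,1-p)/(3t^2)$, whereas Equation 5 gives $\Lambda_y(h;p)\le O(1/t)\min(p,1-p)$. Thus $\Lambda_y(h;p)\le\bar\Lambda_y(p)$ for every $p$.

Let $\bar G=(\sum_j\theta_j/G_j)^{-1}$. Lemma 1, with weights $\bar G\theta_j/G_j$, yields $R(\bar Gh)\le\max_jR(f_j)$. By Lemma 2(ii), the left side strictly exceeds the target level. ∎

### A.3 The lower bounds

*Proof (Proof of Proposition 1)* In the coordinates $(u,v)$, choose a closed axis-parallel square of side $\ell\le\frac13$ whose rates lie in $\mathcal N$. Choose $\rho_0$ to accommodate these rates. Implicit constants may now also depend on $\ell$. For a large integer $L$, put

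$$k=L^5,\qquad \xi=\ell/k,\qquad\Delta=L^{-7},\qquad t=L^{-8},\qquad\kappa=\rho_0^2/2.$$

The list consists of all $D(\rho,z)$ with $(u,v)$ in a $k\times k$ grid of spacing $\xi$ in the square, and $z\in\{\frac13+\frac i{3L}:1\le i\le L\}$. It has $Lk^2=L^{11}$ members.

Fix coupled samples that are all typical. Call a problem *successful* if its sample has an upright solution, and fix one such solution. We show that only an $O(1/L)$ fraction of the list is successful.

*Step 1: a sufficient condition for Equation 10.* For a target at $(u,v)$ and weighted sources, let

$$Z=\sum_j\theta_jz_j,\qquad T=\sum_j\theta_jz_j(u_j-u),\qquad B=\sum_j\theta_j(1-z_j)(v_j-v).$$

We claim that Equation 10 holds for some $r$ whenever

$$\min(T+\kappa B,\ B+\kappa T)\ge\Delta. \tag{11}$$

By Equation 3, we need both $T-(r-Z)U_y$ and $B+(r-Z)V_y$ to be at least $C_1t$.

Suppose $T\ge B$, so that $T\ge\Delta/2$. Take $r=Z+\rho_0T/2$, which lies in $[0,1]$ because $Z\in[\frac13,\frac23]$ and $T\le\frac13$. The two quantities are at least $T/2\ge\Delta/4$ and $B+\kappa T\ge\Delta$ respectively. Both exceed $C_1t$ for large $L$. If $B>T$, take $r=Z-\rho_0B/2$ and argue symmetrically.

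*Step 2: ordering the grid points.* Fix two values $z<z'$. Let $A$ be the set of grid points at which both are successful. Give each point of $A$ the larger of its two levels, and list $A$ in non-decreasing order of level.

Consider any point $(u,v)$ after the first, and use its higher-level problem as the target. By Lemma 3, Equation 11 fails for every convex combination $(T,B)$ of the vectors

$$\big(\zeta(u_j-u),\ (1-\zeta)(v_j-v)\big),\qquad\zeta\in\{z,z'\},\quad(u_j,v_j)\text{ earlier in }A.$$

By the minimax theorem, some convex combination $(a,b)$ of $(1,\kappa)$ and $(\kappa,1)$ satisfies

$$a\zeta(u_j-u)+b(1-\zeta)(v_j-v)\le\Delta$$

for all earlier points and $\zeta\in\{z,z'\}$. By linearity, this holds for all $\zeta\in[z,z']$.

Note that $a,b\in[\kappa,1]$. So $\mu=a\zeta/(a\zeta+b(1-\zeta))$ has derivative at least $\kappa^2$ in $\zeta$, and it sweeps an interval $J\subseteq[0,1]$ of length $|J|\ge\kappa^2/(3L)$. For every earlier point and every $\mu\in J$,

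$$\mu(u_j-u)+(1-\mu)(v_j-v)\le\Delta/\kappa\le\xi|J|/6, \tag{12}$$

where the last inequality holds for large $L$.

*Step 3: counting.* The left side of Equation 12 is affine in $\mu$, and its slope is an integer multiple of $\xi$. If the slope is zero, its value is a non-zero multiple of $\xi$, and so is at most $-\xi$. Otherwise, on the middle third of $J$ it lies at least $\xi|J|/3$ below its maximum over $J$. In both cases, it is at most $-\xi|J|/6$ on the middle third of $J$.

Let $H(\mu)$ be the maximum of $\mu u+(1-\mu)v$ over the points of $A$ listed so far. Adding a point never decreases $H$. We have just shown that each point after the first increases $\int_0^1H$ by at least $\xi|J|^2/18$. The total increase is at most $\ell=k\xi$. Hence $|A|=O(kL^2)$.

There are fewer than $L^2$ pairs $(z,z')$. So only $O(kL^4)=O(k^2/L)$ grid points have two or more successful problems. The number of successful problems is therefore at most $k^2+L\cdot O(k^2/L)=O(k^2)$, which is an $O(1/L)$ fraction of the list.

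*Step 4: conclusion.* By Equation 6, a uniformly chosen problem has an upright solution with probability at most $t+O(1/L)$. Otherwise, all its non-zero solutions have AUC $O(t)$. Taking $L$ to be a large constant multiple of $1/\epsilon$ proves (a) and (b).

For (c), increase $\eta(a_+)$ and decrease $\eta(a_-)$ by $t^4$, keeping the features unchanged. The label remains a fair coin, and $P,Q$ change by factors $1+O(t^4)$. So Equation 6 still holds, with typicality defined by the original problem, and the proof of (b) is unaffected.

The linear scorer in Equation 1 takes four strictly decreasing values, on $\{a_+\}$, $\{b_+,c_+\}$, $\{b_-,c_-\}$ and $\{a_-\}$. The modified $\eta$ does the same, with values in $(0,1)$. Any strictly increasing interpolation with values in $(0,1)$ serves as $\psi$. ∎

*Proof (Proof of Corollary 1)* The sample is typical with probability at least $1-t\ge1-\epsilon$.

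(a) In a typical sample, all six points occur with a negative label. No positive then scores above the highest negative, so $R_{\rm ptop}(w)\ge\phi(0)=R_{\rm ptop}(0)$ for every $w$.

(b) By convexity, $R_{\rm rtop}(0)=2\phi(0)$. For small $\delta>0$, the scorer $\delta(F_1-\max F_1)$ is feasible. Its regularised objective is $2\phi(0)+\delta\,\phi'(0)\,G(F_1)+o(\delta)$. On a typical sample $G(F_1)>0$, so $w=0$ is not a minimiser for any $\lambda$. Now apply Proposition 1(b).

(c) Trivial outputs contribute $(1-p)/2$ to the expected AUC. Non-zero outputs have AUC at most $\epsilon$, except on an event of probability at most $\epsilon$. ∎

*Proof (Proof of Proposition 2)* Choose $\rho_0$ to accommodate both pairs. Crossing means $u<u'$ and $v>v'$. Put $\zeta=\frac{\rho_0}{2}\min(u'-u,\ v-v',\ 1)$, and use the problems $D(\rho,\zeta)$ and $D(\rho',1-\zeta)$.

Take the first as target, the second as the only source, and $r=1$. Then

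$$(1-\zeta)U'_y-U_y\ge(u'-u)/2,\qquad\zeta V'_y\ge\zeta\rho_0.$$

With the roles exchanged and $r=0$, we have

$$\zeta U_y\ge\zeta\rho_0,\qquad(1-\zeta)V_y-V'_y\ge(v-v')/2.$$

So Equation 10 holds in both directions for small $t$. If two coupled typical samples both had upright solutions, Lemma 3 would make each level strictly higher than the other. By Equation 6, the two probabilities of an upright solution thus sum to at most $1+t$ for $N\ge t^{-10}$. Choose $t\le\epsilon$ small enough that all other non-zero solutions have AUC at most $\epsilon$. ∎

### A.4 The upper bound and its consequences

*Proof (Proof of Proposition 3)* Before minimising over $b$, the objective in Equation 4 is non-negative, convex, piecewise linear and symmetric in the examples. So it attains its minimum, both over $b$ and over $(w,b)$, and (A1) and (A2) hold.

For (A3), take a score vector of the stated form, and replace every score by the overall mean. The first two terms of $\Phi_q$ are symmetric and convex in the scores, and so do not increase. Nor does the third, because the scores were negatively correlated with the labels. This applies for each $b$, giving (A3).

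*Controlling the noise.* Let $q^*=(1-2\rho_+,1-2\rho_-)$. The conditional mean $m_i=\mathbb E[y_i\mid x_i]$ equals $q^*_+$ on clean positives, and $-q^*_-$ on clean negatives.

Given the instances, let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the affine score vectors. The variables $y_i-m_i$ are independent and centred, with variance at most one. So $\mathbb E\|\Pi(y-m)\|_2^2\le d+1$. By Markov's inequality, $\|\Pi(y-m)\|_2\le\nu\sqrt N$ except with probability at most $(d+1)/(\nu^2N)\le\epsilon/2$. On this event, every affine score vector satisfies

$$\Big|\frac1N\sum_i(y_i-m_i)s_i\Big|\le\nu\max_i|s_i|. \tag{13}$$

Let $q^j$ be the rounding of $q^*$, so that $q^*\le q^j\le q^*+\nu$ coordinatewise.

*The minimum is below $j$.* Let $g$ be the separator given by $\gamma$-regularity. For every $k$, we have $\Phi_{q^k}(g)\le3$.

For $k\ge j$, we have $\gamma^2\le|g(x_i)|_{q^k}\le m_i\,g(x_i)+\nu$. The first term of $\Phi_{q^k}$ omits $\lfloor\beta N\rfloor\ge\beta N/2$ summands. With Equation 13, this gives

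$$\Phi_{q^k}(g)\le3\nu-\beta\gamma^2/2=-\nu\qquad(k\ge j).$$

Now evaluate the objective at $(6/\nu)^{-j}g$, using positive homogeneity of $\Phi_q$. A term with $k<j$ is at most $k+\nu/2<j$. A term with $k\ge j$ is at most $k-\nu(6/\nu)^{k-j}<j$. So the minimum is below $j$. Every minimiser $f$, taken with an optimal bias, therefore has $\Phi_{q^j}(f)<0$.

*Every minimiser is accurate.* Let $I=\{i:y^*(x_i)f(x_i)>0\}$. Since $q^*\le q^j$,

$$\sum_im_if(x_i)\le\sum_{i\in I}|f(x_i)|_{q^j}.$$

If $|I|\le\lceil(1-\beta)N\rceil$, this and Equation 13 would give $\Phi_{q^j}(f)\ge0$. Hence $y^*f\le0$ on less than a $\beta$ fraction of the sample.

The sets $\{x:y^*(x)f(x)\le0\}$, for affine $f$, form a class of VC dimension $O(d)$. By the VC theorem, with probability at least $1-\epsilon/2$, their empirical and true masses all differ by at most $O(\sqrt{(d+\log(1/\epsilon))/N})$. This is at most $\beta$ for the stated $N$, so $M(y^*f\le0)\le2\beta$.

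Each clean class has mass at least $\gamma$, and a positive–negative pair is correctly ordered when both signs are correct. The AUC is thus at least $1-2\beta/\gamma=1-\epsilon$. ∎

*Proof (Proof of Corollary 2)* For a chain, apply Proposition 3 to $\mathcal N\cap[0,\frac12-\gamma]^2$; the minimum-norm minimiser is a solution. Otherwise, $\mathcal N$ contains a crossing pair. By Proposition 2 with $\epsilon=\frac14$, no admissible risk has a solution of AUC at least $\frac34$ with probability at least $\frac34$ on both of the resulting problems. ∎

*Proof (Proof of Corollary 3)* Apply Proposition 1 with $\mathcal N=(0,\frac12)^2$ and $\epsilon=\gamma^{1/C}$, where $C$ is the constant given there. A union bound over the family gives $m(\gamma)\,\epsilon\ge\frac34$, which yields the lower bound.

For the upper bound, the proof of Proposition 3 uses only that the *rounded* pairs form a chain. Partition $[0,\frac12-\gamma]^2$ by the rounded value of $1-2\rho_+$. Within each part, the rounded pairs share a coordinate, and so form a chain. With $\epsilon=\frac14$, there are $O(1/\nu)=O(\gamma^{-3})$ parts, and one risk suffices for each. ∎
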